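# Let the Forecast Second-Guess Itself: Minimax Regret for All Proper Losses at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probability forecaster is compared with the best expert in a class, and the optimal regret depends on both the class and the loss. For constant experts, it was recently shown that one forecaster can nearly match the minimax regret of every proper loss. We answer the same question for arbitrary classes of experts and binary outcomes. We characterize the minimax regret up to logarithmic factors, provided that the loss satisfies a mild boundary condition or the class is closed under truncation. We then give one forecaster that attains this rate for all losses simultaneously, up to an additive term of order $\sqrt T$, or $T^{1/3}$ for mixable losses. Both exponents are optimal. The strategy adds auxiliary experts that are functions of the forecaster's own prediction.

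## 1 Introduction

Probability forecasting with side information is the following game. Let $T\ge4$ be the horizon, $N\ge T$ a power of two, $\Lambda=\log_2N$ and $Q=\{0,\frac1N,\dots,1\}$. Let $F$ be a nonempty, possibly infinite, class of experts $f:\mathcal X\to Q$. In each round $t=1,\dots,T$:

- The adversary reveals a context $x_t\in\mathcal X$.
- The forecaster announces a distribution $P_t$ over forecasts in $[0,1]$.
- The adversary reveals an outcome $y_t\in\{0,1\}$.

Up to tie-breaking and a term depending only on $y$, every bounded proper loss has the form
$$\ell(p,y)=\int\Big[\theta(1-y)\mathbf 1\{\theta<p\}+(1-\theta)y\mathbf 1\{\theta\ge p\}\Big]\,\mu(d\theta)$$
for a finite measure $\mu$ on $(0,1)$ [Sch89]. We identify the loss with $\mu$ and scale it to have mass at most 1. For instance, Lebesgue measure gives half the Brier score, and a point mass gives a classification loss. The regret is
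$$\mathrm{Reg}_T(\mu)=\sup_{f\in F}\sum_{t=1}^T\Big(\mathbb E_{q\sim P_t}\ell(q,y_t)-\ell(f(x_t),y_t)\Big).$$
We write $R^*_T(\mu,F)$ for its minimax value when the forecaster knows $\mu$. Real-valued experts can be rounded up to $Q$. This changes the regret by at most 1 if the atoms of $\mu$ lie in $Q$ and the rest of $\mu$ has density at most $N/T$.

Much is known about $R_T^*$ for particular losses: classification [BPS09], the square loss [RS14], losses with a global curvature bound [RS15], and the log loss [BFR20, JPR25]. A forecaster, however, rarely knows the loss of its users. Omnipredictors [GKR+22, OKK25] serve many losses at once, but with a common bound that the hardest loss determines. Logarithmic regret is possible for finitely many mixable losses and a finite class [CV09], and [LLR26] combine it with bounds that are uniform over several infinite families of losses.

The natural goal is for one forecaster to give each loss *its own* minimax regret. For constant experts, the setting of U-calibration [KLST23, FLMS26], this was achieved in [Ucal26] for any number of outcomes. That paper notes that the minimax regret of a general proper loss was previously unknown even in this setting. To our knowledge, both the characterization and the simultaneous guarantee were open for general classes.

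We obtain both with an algorithm called ECHO. The results use one of two assumptions. The first is that the loss is *$\kappa$-tame* (Definition 2.3). This holds with constant $\kappa$ for the Brier score and for every measure, however irregular, supported on a fixed interval $[\tau,1-\tau]$. The second is that $F$ is *closed under truncation*: $\min\{\max\{f,a\},b\}\in F$ for all $f\in F$ and $a\le b$ in $Q$.

**Theorem 1.1.** *For every class $F$, ECHO can be run without knowledge of the loss so that the following holds on every sequence, for all $\mu$ simultaneously.*

*(a) If $\mu$ is $\kappa$-tame, then $\mathrm{Reg}_T(\mu)\le O(\Lambda^4)\big(\kappa^2R_T^*(\mu,F)+\Gamma_T(\mu)\big)$.*

*(b) If $F$ is closed under truncation, then $\mathrm{Reg}_T(\mu)\le O(\Lambda^5)\big(R_T^*(\mu,F)+\Gamma_T(\mu)\big)$.*

*Here $\Gamma_T(\mu)\le3\sqrt T$ for every loss. If $\mu$ has density at most $w/(\theta(1-\theta))$, which is the mixable case, then $\Gamma_T(\mu)=O((1+w)T^{1/3})$. Neither exponent can be lowered in (a), even for two experts.*

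The proof goes through a combinatorial quantity $\Phi_T$ (Definition 2.1).

**Theorem 1.2.** *For every class $F$ and every $\kappa$-tame loss $\mu$,*
$$\frac{\Phi_T(\mu,F)}{128\kappa^2}\le R_T^*(\mu,F)\le O(\Lambda^3)\big(1+\Phi_T(\mu,F)\big).$$
*If $F$ is closed under truncation and $\mu$ is arbitrary, then $1+R_T^*(\mu,F)$ and $1+\max_I\Phi_T(\mu|_I,F)$ agree up to a factor $O(\Lambda^4)$, where $I$ ranges over $2\Lambda$ fixed dyadic intervals.*

Our upper bounds in terms of $\Phi_T$ need neither assumption. When both assumptions fail, these bounds can be loose, and we leave that case open. ECHO is not computationally efficient.

The design follows the MYGA algorithm of Allen-Zhu, Bubeck and Li [ABL18] for contextual bandits. MYGA adds experts that transform the player's own distribution, solves the resulting fixed-point equation, and extracts the missing estimate from having small regret to those experts. We take the same three steps with different transformations. In forecasting, such fixed points go back to calibration [Fos99] and defensive forecasting [VTS05]. We also borrow the correction lists of [BPS09], the trees of [DSBS15], chaining with an offset [RS14], and the early stopping of a chain [Oss87]. The lower bound repeats each context in a block, as in [BPS09, RS14].

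## 2 Algorithm Description

### 2.1 Pairs of forecasts

For $a,b\in[0,1]$, let $\nu$ be the restriction of $\mu$ to $[\min\{a,b\},\max\{a,b\})$, and set
$$m(a,b)=\int d\nu,\qquad W_z(a,b)=\int|\theta-z|\,d\nu,\qquad B(q,a)=W_q(q,a),\qquad\psi(a)=m(0,a).$$
Both $m$ and $W_z$ satisfy the triangle inequality. The definition of $\ell$ gives
$$\ell(q,y)-\ell(a,y)=(\psi(a)-\psi(q))(y-q)-B(q,a).\tag{2.1}$$
Thus $B(q,a)$ is the expected excess loss of $a$ when $y\sim\mathrm{Ber}(q)$.

For a pair of mass $m=m(a,b)$, define
$$\pi=\frac1m\int\theta\,d\nu,\qquad V=m\pi(1-\pi),\qquad J=\tfrac12W_\pi(a,b)=B(\pi,a)=B(\pi,b),$$
with $\pi=1/2$ if $m=0$. Since $J=\int(\theta-\pi)_+d\nu$, we have
$$V-J=\int\min\{\theta(1-\pi),\pi(1-\theta)\}\,d\nu\ge0.\tag{2.2}$$
For real $k\ge1$, the *hardness* of the pair over $k$ rounds is
$$h_k(a,b)=\min\Big\{kV,\ \sqrt{kmV},\ \frac{mV}J\Big\},$$
where the last term is omitted if $J=0$.

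**Definition 2.1.** Consider a complete binary tree in which each internal node carries a context, and its two outgoing edges carry distinct values in $Q$. A class *shatters* the tree if, for every root-to-leaf path, one of its members maps each context on the path to the value on the next edge. Let $\Phi_T(\mu,F)$ be the supremum of $d\epsilon$ over $1\le d\le T$ and $\epsilon\ge0$ such that $F$ shatters a tree of depth $d$ whose pairs all have $h_{T/d}\ge\epsilon$. It is 0 if there is no such tree.

**Example 2.2.** For a unit mass at $1/2$, the hardness of a pair separated by this threshold is of order $\sqrt k$. So $\Phi_T\asymp\sqrt{T\min\{d,T\}}$, where $d$ is the Littlestone dimension of the thresholded class. For the Brier score and $a,b\in[\frac14,\frac34]$, we have $h_k\asymp\min\{|a-b|\sqrt k,1\}$.

With masses $1/2$ at both $1/2$ and $3/4$, we get $h_k(0,\frac34)\asymp\sqrt k$ but $h_k(0,1)\le4$. Moving two experts apart can therefore make the problem easier, so hardness does not behave like a distance.

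**Definition 2.3.** A pair is *$\kappa$-tame*, for $\kappa\ge1$, if $V-J\ge V/\kappa$. A loss is $\kappa$-tame if all its pairs are.

**Example 2.4.** The integrand in (2.2) is at least $\pi(1-\pi)e^{-|\mathrm{logit}\,\theta-\mathrm{logit}\,\pi|}$. Hence a pair is $\kappa$-tame whenever the odds $\theta/(1-\theta)$ vary by a factor at most $\kappa$ on the support of $\nu$. The log loss clipped to $[\frac1T,1-\frac1T]$ is uniform in $\mathrm{logit}\,\theta$, so the same bound shows that it is $(1+2\ln T)$-tame. The Brier score is 2-tame, because $J=m^2/8$ and $V\ge m^2/4$.

Finally, let $L=\lceil\log_2T\rceil$ and $d_j=\min\{2^j,T\}$. The additive term in Theorem 1.1 is
$$\Gamma_T(\mu)=\min_{0\le j\le L}\Big\{d_j(1+U_{T/d_j})+\sqrt{T/d_j}\Big\},\qquad\text{where }U_k=\max_{a,b\in Q}h_k(a,b).$$

### 2.2 Informal description

By (2.1), regret accumulates when the residuals $y_t-q$ are correlated with $\psi(f(x_t))-\psi(q)$. We split this quantity into increments, from coarse to fine. For each increment there is an auxiliary expert that takes our own forecast $q$ and shifts its log-odds in the direction of that increment. Small log-loss regret to this expert bounds the correlation by a variance term.

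The term $-B$ in (2.1) has to pay for the variance. For this reason, each approximation of $f(x_t)$ is chosen, among the plausible values, as one that would do nearly best if $q$ were the truth. When the loss is unknown, it is approximated along with $f$, with more precision at each level.

### 2.3 The auxiliary experts

**Definition 2.5.** A *chain* consists of a budget $\varphi\ge1$, a starting level $s\in\{0,\dots,L\}$, and, for each $j=s,\dots,L$:

- a loss $\mu_j$ with $\Phi_T(\mu_j,F)\le\varphi$;
- a list of fewer than $d_j$ *corrections* $(t,a)\in[T]\times Q$, with distinct $t$.

Its parameters are
$$\rho=\frac\varphi T,\qquad\epsilon_j=\frac\varphi{d_j},\qquad\delta_j=\sqrt{\epsilon_j\rho},\qquad\eta_j=\frac1{10^6(L+1)\epsilon_j}.$$

Note that $1/N\le\rho\le\delta_j\le\epsilon_j$, and that $\delta_L=\epsilon_L=\rho$. An index $j$ on $m,\pi,\psi,B$ or $W$ means that it is computed with $\mu_j$. In round $t$, for each trial forecast $q\in Q$, a chain performs three steps.

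**Candidates.** Call a pair *$j$-hard* if $h_{T/d_j}>\epsilon_j$ under $\mu_j$. The *rank* of $G\subseteq F$ is the largest depth of a tree of $j$-hard pairs that $G$ shatters, and the empty set has rank $-1$. Write $G_{t,a}=\{f\in G:f(x_t)=a\}$.

Level $j$ maintains its own set $G$, initially $F$. If its list contains $(t,a)$, it proposes $\{a\}$ and replaces $G$ by $G_{t,a}$. Otherwise it proposes all $a$ such that $G_{t,a}$ is nonempty and has the same rank as $G$. Let $S_j$ be the intersection of the proposals of levels $s,\dots,j$.

**Path.** For $j=s,s+1,\dots$, let $a=\min S_j$ and $b=\max S_j$.

- If $m_j(a,b)>\epsilon_j$ or $j=L$, the path *stops*. Set $u_j=\dots=u_L=b$ if $\pi_j(a,b)\le1/2$, and set them all to $a$ otherwise.
- If not, let $u_j$ minimize $\widehat B_j$ over $S_j$, taking the smallest minimizer. Here $\widehat B_j(u)=400B_j(q,u)$ if $u$ is *far*, meaning $m_j(q,u)\ge\delta_j$, and $\widehat B_j(u)=B_j(q,u)$ otherwise.

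Put $g_j=\psi_j(u_j)-\psi_j(q)$ and $g_{s-1}=0$.

**Shift.** The number $g_j-g_{j-1}$ depends only on $\varphi$, $s$ and the data of levels at most $j$. This prefix of the chain is an *auxiliary expert* $e$ of level $j$. Its shift is
$$\sigma_t^e(q)=\eta_j(g_j-g_{j-1}).$$
We reset the shift to 0 if it is undefined or exceeds 1 in absolute value. Adding $\sigma=\sigma^e_t(q)$ to the log-odds of $q$ gives the advice
$$\xi_t^e(q)=q+q(1-q)\beta_t^e(q),\qquad\text{where }\beta_t^e(q)=\frac{e^\sigma-1}{1-q+qe^\sigma}\in[-2,2].$$

> **Algorithm 1: ECHO**
>
> **Input:** a finite set of chains, and *anchors* $\alpha_t:Q\to[-1,1]$ known once $x_t$ is revealed.
>
> 1. Let $E_j$ be the set of auxiliary experts of level $j$. Give each $e\in E_j$ the weight $w_1(e)=1/((L+1)|E_j|)$.
> 2. For $t=1,\dots,T$:
>    - Receive $x_t$, and let $\beta_t=\sum_ew_t(e)\beta_t^e\big/\sum_ew_t(e)$.
>    - Announce a distribution $P_t$ on $Q$ such that
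>    $$\mathbb E_{q\sim P_t}\big[(\alpha_t(q)+\beta_t(q))(y-q)\big]\le3/N\quad\text{for both }y\in\{0,1\}.\tag{2.3}$$
>    - Receive $y_t$, and set $w_{t+1}(e)=w_t(e)\cdot\mathbb E_{q\sim P_t}[1+\beta_t^e(q)(y_t-q)]$.

When $\alpha_t=0$, condition (2.3) is a randomized form of the self-referential equation $q=\sum_ew_t(e)\xi^e_t(q)/\sum_ew_t(e)$. Section 6 shows how to satisfy it.

## 3 Preliminaries

Fix a sequence of contexts and outcomes, and write $\mathbb E_t$ for $\mathbb E_{q\sim P_t}$. Define
$$\mathcal G(e)=\sum_t\mathbb E_t\big[\sigma_t^e(q)(y_t-q)-\sigma^e_t(q)^2q(1-q)\big],\qquad A=\sum_t\mathbb E_t[\alpha_t(q)(y_t-q)].$$

**Lemma 3.1.** *Every auxiliary expert satisfies $\mathcal G(e)\le\ln(1/w_1(e))+3-A$.*

*Proof.* The total weight starts at most 1. By (2.3), round $t$ multiplies it by at most $\exp(3/N-\mathbb E_t[\alpha_t(q)(y_t-q)])$. So $\ln w_{T+1}(e)\le3-A$. With $\sigma=\sigma_t^e(q)$ and $Y\sim\mathrm{Ber}(q)$,
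$$\ln\big(1+\beta_t^e(q)(y-q)\big)=\sigma(y-q)-\ln\mathbb Ee^{\sigma(Y-q)}\ge\sigma(y-q)-\sigma^2q(1-q),$$
because $e^x\le1+x+x^2$ on $[-1,1]$. Jensen's inequality now gives $\ln w_{T+1}(e)\ge\ln w_1(e)+\mathcal G(e)$. ∎

The next definition isolates what we need from a chain.

**Definition 3.2.** A chain is *good* for $(\mu,f)$ if, for all $t$ and $q\in Q$, its sets $S_j$ are nonempty and the following holds with $u=u_L$, $g=\psi(u)-\psi(q)$ and $B=B(q,u)$.

- (G1) $\ell(u,y)\le\ell(f(x_t),y)+42\rho$ for both $y$, and $|g-g_L|\le\rho$.
- (G2) $|g-g_j|\le2\epsilon_j$ and $q(1-q)(g-g_j)^2\le10^5\epsilon_j(\rho+B)$ for $s\le j\le L$.

These conditions will come from a dichotomy for pairs of small hardness.

**Lemma 3.3.** *Suppose $h_k(a,b)\le\epsilon$, and let $\rho=\epsilon/k$.*

*(a) If $m>\epsilon$ or $k=1$, then $V\le\rho$.*

*(b) If $m\le\epsilon$, then $q(1-q)m^2\le\epsilon(\rho+2W_q(a,b))$ for all $q\in[0,1]$.*

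*Proof.* At least one of $V\le\rho$, $mV\le\epsilon\rho$ and $mV\le\epsilon J$ holds.

(a) If $V>\rho$, either of the last two gives $m\le\epsilon$, as $J\le V$. Then $\rho<V\le m\le\epsilon$, so $k>1$.

(b) In all three cases $mV\le\epsilon(\rho+J)$. Also $m|q-\pi|\le W_q$, and hence $J\le\frac12(W_q+m|q-\pi|)\le W_q$. Therefore
$$q(1-q)m^2\le mV+m^2|q-\pi|\le\epsilon(\rho+2W_q).\qquad∎$$

**Lemma 3.4.** *Suppose an input chain is good for $(\mu,f)$, and let $e_j$ be its expert of level $j$. The regret to $f$ under $\mu$ is at most*
$$44\varphi+\sum_t\mathbb E_t[g_s(y_t-q)]+\sum_{j>s}\mathcal G(e_j)/\eta_j.\tag{3.1}$$
*If also $\epsilon_s\ge1+U_{T/d_s}$, with $U$ computed under $\mu$, this regret is at most*
$$44\varphi+\sum_{j\ge s}\mathcal G(e_j)/\eta_j.\tag{3.2}$$

*Proof.* Let $\Delta_j=g_j-g_{j-1}$. For $j>s$, (G2) and $\epsilon_{j-1}\le2\epsilon_j$ give
$$|\Delta_j|\le6\epsilon_j,\qquad q(1-q)\Delta_j^2\le10^6\epsilon_j(\rho+B).\tag{3.3}$$
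Under the extra hypothesis, $|g|\le1\le\epsilon_s$, and Lemma 3.3(b) for the pair $(q,u)$ gives $q(1-q)g^2\le\epsilon_s(\rho+2B)$. Together with (G2), this extends (3.3) to $j=s$.

Whenever (3.3) holds, the shift $\sigma=\eta_j\Delta_j$ is not reset, and
$$\Delta_j(y-q)\le\frac{\sigma(y-q)-\sigma^2q(1-q)}{\eta_j}+\frac{\rho+B}{L+1}.$$
By (2.1) and (G1), $\ell(q,y)-\ell(f(x_t),y)\le43\rho+g_L(y-q)-B$. Expand $g_L=g_s+\sum_{j>s}\Delta_j$, where $g_s=\Delta_s$. There are at most $L+1$ increments, so $-B$ absorbs all the terms $B/(L+1)$. Averaging over $q$ and summing over $t$ gives both bounds. ∎

Say that a chain *follows* $f$ if $f(x_t)\in S_L$ in every round.

**Lemma 3.5.** *No set $S_j$ contains a $j$-hard pair. Moreover, given $\varphi$, $s$, the losses $\mu_j$ and $f\in F$, the correction lists can be chosen so that the chain follows $f$.*

*Proof.* Suppose $G_{t,a}$ and $G_{t,b}$ are nonempty and have the rank of $G$, and that $(a,b)$ is $j$-hard. Joining their trees under a root $x_t$ gives a deeper tree shattered by $G$, a contradiction.

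Since $\Phi_T(\mu_j,F)\le d_j\epsilon_j$, the rank of $F$ is less than $d_j$. Going through the rounds in order, add $(t,f(x_t))$ to the list whenever level $j$ would otherwise fail to propose $f(x_t)$. Each addition lowers the rank of $G$ and keeps $f\in G$, so there are fewer than $d_j$ additions. ∎

There are $\exp(O(d_j\Lambda))$ possible lists at level $j$. What remains is to produce good chains from few choices of the losses $\mu_j$.

## 4 Proof of the Single-Loss Case

This section proves Theorem 1.2, where the forecaster knows the loss.

### 4.1 Upper bound

**Lemma 4.1.** *A chain that follows $f$ and has $\mu_j=\mu$ for all $j$ is good for $(\mu,f)$.*

*Proof.* Let $j^*$ be the stopping level, and let $a\le b$ be the extremes of $S_{j^*}$. By Lemmas 3.5 and 3.3(a), this pair has $V\le\rho$.

Suppose $\pi\le1/2$, so that $u=b$. On outcome 1, $b$ is no worse than $f(x_t)\in[a,b]$. On outcome 0, it loses at most $W_0(a,b)=m\pi\le2\rho$ more. If $\pi>1/2$, the same argument applies with the outcomes exchanged and $W_1(a,b)=m(1-\pi)$. Since $g_L=g$, this proves (G1).

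For $j\ge j^*$ we have $g_j=g$. For $j<j^*$, both $u_j$ and $u$ lie in $S_j$, so $|g-g_j|=m(u_j,u)\le\epsilon_j$. The choice of $u_j$ gives
$$W_q(u_j,u)\le B(q,u_j)+B(q,u)\le401B(q,u).$$
Now (G2) follows from Lemma 3.3(b). ∎

**Lemma 4.2.** *If $\mu=\mu^1+\dots+\mu^n$ with $n\le2\Lambda$, then $R_T^*(\mu,F)\le O(n\Lambda^3)\big(1+\max_i\Phi_T(\mu^i,F)\big)$.*

*Proof.* Let $\varphi=1+\max_i\Phi_T(\mu^i,F)$ and $s=0$. For each $i$, take all chains that use $\mu^i$ at every level. Then $\ln(1/w_1(e))=O(d_j\Lambda)$ for $e\in E_j$.

The list at level 0 is necessarily empty. So the value $g_0^i$ is the same for all chains of component $i$, and the forecaster knows it. Put $Z=\sum_{j\ge1}1/\eta_j\ge1$, and use the anchor $\alpha_t=\frac1{nZ}\sum_ig_0^i$.

Fix $f\in F$. By Lemmas 3.5 and 4.1, each component has a good chain. Summing (3.1) over $i$ and applying Lemma 3.1 bounds the regret to $f$ by
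$$44n\varphi+nZA+n\sum_{j=1}^L\frac{O(d_j\Lambda)-A}{\eta_j}.$$
The terms in $A$ cancel, and $d_j/\eta_j=O(\Lambda\varphi)$. ∎

### 4.2 Lower bound

**Lemma 4.3.** *For a $\kappa$-tame pair $(a,b)$ and $k\ge1$, there is an integer $n\le k$ with the following property. On $n$ independent $\mathrm{Ber}(\pi)$ outcomes, every forecaster has expected regret at least $h_k(a,b)/(128\kappa^2)$ to the better of $a$ and $b$.*

*Proof.* Write $h=h_k(a,b)$, which we may assume is positive. Let $v=\pi(1-\pi)$ and $X=\sum_{i\le n}(y_i-\pi)$. The cumulative losses of $a$ and $b$ differ by $mX$. Each exceeds the Bayes loss by $nJ$ in expectation, and no forecaster beats the Bayes loss in expectation. So the expected regret is at least
$$r_n=\tfrac m2\mathbb E|X|-nJ.$$
By symmetry, assume $\pi\le1/2$.

Suppose first that $h\le16m$. Considering only the all-zero string gives
$$\tfrac12\mathbb E|X|=\mathbb E(-X)_+\ge n\pi(1-\pi)^n\ge nv(1-(n-1)\pi).$$
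By tameness, $r_n\ge nV(1/\kappa-(n-1)\pi)$. Taking $n=\min\{\lfloor k\rfloor,\lceil1/(2\kappa\pi)\rceil\}$ yields
$$r_n\ge\frac{\min\{kV,m\}}{8\kappa^2}\ge\frac h{128\kappa^2}.$$

Now suppose that $h>16m$. If $nv\ge1$, then $\mathbb EX^4\le3(nv)^2+nv\le4(nv)^2$, and Hölder's inequality gives
$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge\sqrt{nv}/2.\tag{4.1}$$
Take $n=\lfloor h^2/(64mV)\rfloor\le k$. Then $nv\ge h^2/(100m^2)\ge1$, and $nJ\le h/64$. Hence $r_n\ge h/40-h/64\ge h/128$. ∎

**Lemma 4.4.** *Suppose $F$ shatters a tree of depth $d\le T$ whose pairs are $\kappa$-tame and have $h_{T/d}\ge\epsilon$. Then $R_T^*(\mu,F)\ge d\epsilon/(128\kappa^2)$.*

*Proof.* Starting from the root, repeat the current context for the block of Lemma 4.3, and then follow the edge of the better value. This takes at most $T$ rounds, and some $f\in F$ agrees with every chosen edge. In any remaining rounds, draw $y_t\sim\mathrm{Ber}(f(x_t))$, which adds nonnegative expected regret to $f$. ∎

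Lemma 4.2 with $n=1$ and Lemma 4.4 prove the first part of Theorem 1.2.

### 4.3 Truncation replaces tameness

Cut $[0,1)$ at the points $2^{-i}$ and $1-2^{-i}$, $1\le i\le\Lambda$. This gives $2\Lambda$ half-open intervals $I$.

**Lemma 4.5.** *If $F$ is closed under truncation, then $\Phi_T(\mu|_I,F)\le1+1152\,R_T^*(\mu,F)$ for each $I$.*

*Proof.* On the two end intervals $V\le1/N$, so $\Phi_T(\mu|_I,F)\le T/N\le1$. Also $R_T^*\ge0$, by the last sentence of the previous proof.

On every other interval the odds vary by a factor at most 3. Take a shattered tree whose pairs have positive hardness under $\mu|_I$, and truncate its values to the closure of $I$. The class $F$ shatters the new tree. Under $\mu$, each new pair has the measure $\nu$ that the old pair had under $\mu|_I$. So it has the same hardness and is 3-tame. Apply Lemma 4.4. ∎

Together with Lemma 4.2 for $\mu=\sum_I\mu|_I$, this completes the proof of Theorem 1.2.

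## 5 Proof of Theorem 1.1

An expert of level $j$ can afford about $d_j$ bits to describe the loss. These suffice to approximate $\psi$ additively. We also need to compare the values of $B$ multiplicatively, and we show that a similar number of bits does this where it matters.

### 5.1 Similar losses

Primes denote quantities computed with $\mu'$.

**Definition 5.1.** Losses $\mu$ and $\mu'$ are *$\delta$-similar* if every pair $a,b\in Q$ satisfies:

- $|m-m'|\le\delta$;
- if $\max\{m,m'\}\ge\delta$, then $W'_z\le14(W_z+1/N)$ and $W_z\le14(W_z'+1/N)$ for all $z\in[0,1]$.

Similarity is preserved when $\delta$ increases.

**Lemma 5.2.** *For each integer $d\ge1$, the set of all losses can be partitioned into $\exp(O(d\Lambda^2))$ cells such that any two losses in a cell are $(6/d)$-similar.*

*Proof.* For $i\in[d]$, let $c_i$ be the largest point of $Q$ with $\psi(c_i)\le i/d$. A cell is specified by the points $c_i$ and the integers
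$$\big\lceil\log_2\big(1+NB(c_i,a)\big)\big\rceil,\qquad i\in[d],\ a\in Q.$$
For fixed $i$, this integer takes $O(\Lambda)$ values and is monotone in $a$ on each side of $c_i$. It is therefore described by $O(\Lambda)$ grid points, which proves the count.

Let $\mu$ and $\mu'$ share a cell. Then $|\psi-\psi'|\le1/d$ on $Q$, so $|m-m'|\le2/d$. Also $B'(c_i,a)\le2B(c_i,a)+1/N$.

Take $a<b$ with $\bar m=\max\{m,m'\}\ge6/d$. Using the loss of larger mass, let $i$ be an integer nearest to $d(\psi(a)+\psi(b))/2$. For both losses, $i/d-\psi(a)$ and $\psi(b)-i/d$ are at least $\bar m/2-3/(2d)\ge\bar m/4$. Hence $c=c_i$ lies in $[a,b)$, and both losses give mass at least $\bar m/4$ to each of $[a,c+1/N)$ and $[c,b)$. It follows that, for every $z$,
$$\bar m|z-c|\le4W_z+1/N.$$
Since $W_c=B(c,a)+B(c,b)$, we have $W_c'\le2W_c+2/N$. Therefore
$$W_z'\le W'_c+\bar m|z-c|\le2W_z+3\bar m|z-c|+2/N\le14W_z+5/N.$$
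The reverse inequality is symmetric. ∎

### 5.2 Good chains from similar losses

**Lemma 5.3.** *If a chain follows $f$ and each $\mu_j$ is $\delta_j$-similar to $\mu$, then it is good for $(\mu,f)$.*

*Proof.* Similarity for the pair $(q,u)$ gives
$$|g-g_j|\le m_j(u_j,u)+\delta_j.\tag{5.1}$$
In particular $|g-g_L|\le\rho$.

Let $j^*$ be the stopping level, and let $a\le b$ be the extremes of $S_{j^*}$. Suppose $\pi_{j^*}(a,b)\le1/2$; the other case is the same with $W_1$ in place of $W_0$. As in Lemma 4.1, we have $W_0^{j^*}(a,b)\le2\rho$, and it suffices to bound $W_0(a,b)$.

If either mass of the pair is at least $\delta_{j^*}$, similarity gives $W_0(a,b)\le42\rho$. Otherwise $m_{j^*}(a,b)<\epsilon_{j^*}$, so the path stopped because $j^*=L$. Then $W_0(a,b)\le m(a,b)<\delta_L=\rho$. This proves (G1).

We turn to (G2). Its first half follows from (5.1), since $m_j(u_j,u)$ is zero for $j\ge j^*$ and at most $\epsilon_j$ for $j<j^*$. Its second half follows from (5.1) and $\delta_j^2=\epsilon_j\rho$ whenever $m_j(u_j,u)\le2\delta_j$.

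So assume $m_j(u_j,u)>2\delta_j$. Then $j<j^*$, both values lie in $S_j$, and at least one of them is far. Write $W=W^j_q(u_j,u)$. The triangle inequality gives
$$B_j(q,u)-B_j(q,u_j)\le W\le B_j(q,u)+B_j(q,u_j).$$

*Case 1: $u$ is far.* The choice of $u_j$ gives $B_j(q,u_j)\le400B_j(q,u)$. By similarity for $(q,u)$,
$$W\le401B_j(q,u)\le5614(B+\rho).$$

*Case 2: only $u_j$ is far.* Now the choice of $u_j$ gives $400B_j(q,u_j)\le B_j(q,u)$, so $W\ge399B_j(q,u_j)$. Apply similarity to $(u_j,u)$ and then to $(q,u_j)$:
$$W\le14\big(B(q,u_j)+B+\rho\big)\le196B_j(q,u_j)+14B+210\rho\le\tfrac12W+14B+210\rho.$$

In both cases $W\le5614(B+\rho)$. By Lemmas 3.5 and 3.3(b), applied to $\mu_j$,
$$q(1-q)\,m_j(u_j,u)^2\le11229\,\epsilon_j(\rho+B).$$
With (5.1), this proves (G2). ∎

### 5.3 Assembling the bound

For each power of two $\varphi\in[1,40T]$ and each level $j$, take the partition of Lemma 5.2 with $d=d_j$. In every cell that contains a loss with $\Phi_T(\cdot,F)\le\varphi$, fix one such loss as a representative. Run ECHO with $\alpha_t=0$ on all chains built from these representatives, over all $\varphi$, $s$ and correction lists. Since $\sum_{i\le j}d_i=O(d_j)$, every $e\in E_j$ has $\ln(1/w_1(e))=O(d_j\Lambda^2)$.

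Fix any loss $\mu$ and any $f\in F$. Because $U_k\le\sqrt k/2$, taking $j=0$ shows $\Gamma_T(\mu)\le3\sqrt T$. Also $\Phi_T(\mu,F)\le T/4$. Let $s$ attain the minimum in $\Gamma_T(\mu)$. Let $\varphi$ be the least power of two that is at least $\Phi_T(\mu,F)+6\Gamma_T(\mu)$. Then $\varphi\le40T$, and
$$\epsilon_s\ge1+U_{T/d_s},\qquad\delta_j=\frac\varphi{\sqrt{d_jT}}\ge\frac6{d_j}\quad\text{for all }j\ge s.$$

The cell of $\mu$ has a representative $\mu_j$ at every level, because $\mu$ itself qualifies. By Lemmas 3.5, 5.2 and 5.3, some input chain is good for $(\mu,f)$. Then (3.2) and Lemma 3.1 give
$$\mathrm{Reg}_T(\mu)\le44\varphi+\sum_{j=s}^L\frac{O(d_j\Lambda^2)}{\eta_j}=O(\Lambda^4)\big(\Phi_T(\mu,F)+\Gamma_T(\mu)\big).\tag{5.2}$$

Part (a) follows from Theorem 1.2. For part (b), use $\mathrm{Reg}_T(\mu)\le\sum_I\mathrm{Reg}_T(\mu|_I)$ and apply (5.2) and Lemma 4.5 to each term. Here $\Gamma_T(\mu|_I)\le\Gamma_T(\mu)$, since every pair under $\mu|_I$ has the hardness of some pair under $\mu$.

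Finally, suppose $\mu$ has density at most $w/(\theta(1-\theta))$. For a pair with $m>0$, let $v=\pi(1-\pi)$ and $r=\min\{v/2,\ mv/(8w)\}$. Within distance $r$ of $\pi$ the density is at most $2w/v$, so the mass there is at most $m/2$. Thus $J\ge mr/4$ and $mV/J\le4mv/r$, which gives
$$U_k\le\max\{8,32w\}.\tag{5.3}$$
Taking $d_j\asymp T^{1/3}$ yields $\Gamma_T(\mu)=O((1+w)T^{1/3})$.

### 5.4 The additive term is necessary

**Lemma 5.4.** *In each of the following two cases there are a class of two experts and a family of 9-tame losses, each with $R_T^*=O(\Lambda^3)$, such that every forecaster has the stated regret for some loss and some sequence.*

*(a) The family has two members, and the regret is at least $\sqrt T/96$.*

*(b) All losses have density at most 1, and the regret is $\Omega(T^{1/3})$.*

*Proof.* Two experts shatter only trees of depth at most 1.

(a) Take the constant experts 0 and 1. Let $\mu^+$ be uniform on $\{\frac12,\frac34\}$ and $\mu^-$ uniform on $\{\frac14,\frac12\}$. Both have $h_T(0,1)\le4$, so $R_T^*=O(\Lambda^3)$.

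Draw the outcomes as fair coins. The regret to 0 under $\mu^+$ and the regret to 1 under $\mu^-$ are
$$X^+=\tfrac12\sum_t\big[(\tfrac12-y_t)P_t(q>\tfrac12)+(\tfrac34-y_t)P_t(q>\tfrac34)\big],$$
$$X^-=\tfrac12\sum_t\big[(y_t-\tfrac12)P_t(q\le\tfrac12)+(y_t-\tfrac14)P_t(q\le\tfrac14)\big].$$
Suppose both are always at most $r$. Their means are nonnegative, so $\mathbb E|X^\pm|\le2r$. Let $D=\sum_tP_t(q\notin(\frac14,\frac34])$. Then $\mathbb ED=8\,\mathbb E[X^++X^-]\le16r$, and
$$\Big|\sum_t(y_t-\tfrac12)\Big|\le2|X^--X^+|+D.$$
Taking expectations and using (4.1) gives $\sqrt T/4\le24r$.

(b) Let $n$ be the largest power of two with $n^3\le T$. Split $[\frac14,\frac34)$ into $n$ equal intervals $[a_i,b_i)$, and let $\lambda_i$ be Lebesgue measure on the $i$-th one. On context $i$, the experts $f_0$ and $f_1$ predict $a_i$ and $b_i$. The losses are $\sum_{i\in S}\lambda_i$ for $S\subseteq[n]$. By (5.3), each has $R_T^*=O(\Lambda^3)$.

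Under $\lambda_i$, the pair $(a_i,b_i)$ is 2-tame and has $h_{T/n}\ge3/32$. Play the blocks of Lemma 4.3 for $i=1,\dots,n$. Fill any remaining rounds with outcome 0, on an extra context where both experts predict 0.

Let $X_{i,e}$ be the total regret to $f_e$ under $\lambda_i$. Outside block $i$, the two experts have equal $\lambda_i$-loss and are Bayes optimal for $\lambda_i$. Hence $\mathbb E\max_eX_{i,e}=\Omega(1)$, and some sequence has $\sum_i\max_eX_{i,e}=\Omega(n)$. Split the indices $i$ according to the maximizing $e$. One of the two parts is a set $S$ whose loss has regret $\Omega(n)$. ∎

This proves Theorem 1.1, provided that (2.3) can always be satisfied.

## 6 Algorithmic Process to Find $P_t$

The shifts are discontinuous in $q$, so an exact fixed point need not exist. As in [Fos99], mixing two adjacent forecasts is enough.

**Lemma 6.1.** *For any $\chi:Q\to[-3,3]$, there is a distribution $P$ on at most two adjacent points of $Q$ with $\mathbb E_{q\sim P}[\chi(q)(y-q)]\le3/N$ for both $y\in\{0,1\}$. It can be found with $O(\Lambda)$ evaluations of $\chi$.*

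*Proof.* If $\chi(0)\le0$, play 0. Otherwise, if $\chi(1)\ge0$, play 1. In both cases the expression is nonpositive.

In the remaining case, bisection finds adjacent points $a<b$ with $\chi(a)>0\ge\chi(b)$. Mix them so that $\mathbb E_P\chi(q)=0$. Then
$$\mathbb E_P[\chi(q)(y-q)]=\mathbb E_P[\chi(q)(a-q)]\le3/N.\qquad∎$$

Applying the lemma to $\chi=\alpha_t+\beta_t$ gives (2.3).
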